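# BAYESIAN RANKING AND SELECTION WITH DEPENDENT OUTPUTS: OPTIMAL ALLOCATIONS UNDER AUTOREGRESSIVE BELIEFS OF FIXED AND UNKNOWN ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ranking and selection (R&S), the allocation that makes the Bayesian probability of false selection (PFS) vanish fastest is known for independent normal outputs with unknown variances, and for some other independent models. We allow dependent outputs, misspecified models and non-conjugate priors. For exponential-family beliefs satisfying convergence, boundedness and identification conditions, we derive the rate of the PFS. Under further regularity, we characterize the unique optimal allocation. For Gaussian autoregressive beliefs of fixed order, the rate function is explicit and valid for all nondegenerate stationary ergodic outputs with finite variance. When the order is also unknown, exponential convergence is lost. For Gaussian autoregressive outputs and a class of priors indexed by a constant $\kappa$, the best PFS with $k$ alternatives and budget $n$ is $\exp\{-(1+o(1))\sqrt{(1+\kappa)n\log n/k}\}$, and only asymptotically equal allocation attains it.

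## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to choose the best of finitely many system designs. Because simulation is expensive, the central decision is how to divide the samples among these alternatives (Hong et al. 2021). In the fixed-budget setting, the optimal computing budget allocation (OCBA) approach chooses the division that minimizes the probability of false selection (PFS), or maximizes its rate of decay. This rate has been studied for the frequentist PFS (Glynn and Juneja 2004) and for the Bayesian PFS, which is computed from the posterior (Russo 2020). This paper concerns the latter.

The Bayesian rate depends on which features of the outputs are treated as unknown. Answering a question of Ryzhov (2016), Du et al. (2025a) obtained the rate and the unique optimal allocation for normal outputs with unknown variances and Normal-Gamma priors. The same objective had appeared in the fixed-confidence analysis of Jourdan et al. (2023). Du et al. (2025b) extended the results to multi-parameter exponential families with conjugate priors and affine mean contours, and designed a sequential algorithm. Shi et al. (2026) treated general parametric families under compactness and uniform convergence conditions.

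All of these works take the outputs of an alternative to be independent draws from the assumed model. In steady-state simulation, however, the outputs come from one long run. They are correlated and rarely normal, and their autocovariances are no better known than their variances. Fixed-confidence procedures exist for dependent outputs (Kim and Nelson 2006; Moulos 2019), but we are not aware of a characterization of the optimal Bayesian allocation under unknown autocovariances.

We provide one in three steps.

1. Theorem 1 gives the rate of the PFS for exponential-family beliefs with arbitrary priors, under convergence, boundedness and identification conditions. Under further regularity, Theorem 2 gives the unique optimal allocation. Together they contain the rate and uniqueness results of Du et al. (2025a, 2025b), without requiring independence, correct specification, conjugacy or affine contours.
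2. Theorem 3 makes these results explicit for Gaussian autoregressive beliefs of fixed order $q$ and nondegenerate stationary ergodic outputs with finite variance. The theorems of Du et al. (2025a) are the case of $q=0$ and independent normal outputs.
3. Theorem 4 places a prior, from a specified class, on the order. For Gaussian autoregressive outputs, it shows that the optimal value of $-\log PFS_n$ is of order $\sqrt{n\log n}$ and finds the exact constant. The optimal allocation is then the equal one, whatever the gaps and variances are.

Two difficulties separate this analysis from the independent case. First, the parameter space is not compact and the posterior has no convenient closed form. Shalizi (2009) proved posterior large deviations results for dependent, misspecified data using sieve conditions. We replace such conditions by a pointwise bound on the posterior density. Second, under an unknown order, false selection is driven by nearly nonstationary models whose dimension grows with the budget, so a fixed-dimensional expansion does not apply. The weak identification of a mean near a unit root is well known (Schotman and van Dijk 1991), as is the posterior cost of $\frac12\log N$ per parameter (Schwarz 1978). Our contribution is to resolve the competition between these effects exactly.

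Section 2 sets up the problem. Section 3 derives the rate of the PFS, and Section 4 optimizes it. Section 5 treats unknown orders, and Section 6 concludes.

## 2 PROBLEM FORMULATION

Each alternative $a\in\{1,\ldots,k\}$, $k\ge2$, has an output sequence $Y_{a1},Y_{a2},\ldots$. A policy repeatedly uses the past observations to choose an alternative, and observes its next output. After $n$ steps, alternative $a$ has $N_a$ outputs. An allocation is a vector $\vec p\ge0$ with $\sum_ap_a=1$.

The belief about alternative $a$ consists of a model with parameter $\theta_a\in\Theta_a$, a prior $\Pi_a$, and a measurable performance $x_a=m_a(\theta_a)$. Beliefs are independent across alternatives. We assume that likelihoods are positive and posteriors are proper, so the posterior $\Pi_{a,N}$ after $N$ outputs has the same null sets as $\Pi_a$. Under any policy, the joint posterior is $\mathbb P_n=\bigotimes_a\Pi_{a,N_a}$. If $\hat a$ is selected, the Bayesian PFS is

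$$PFS_n\triangleq\mathbb P_n\big(\cup_{a\ne\hat a}\{x_{\hat a}\le x_a\}\big).$$

Almost sure statements refer to the true law of the outputs, which need not belong to the model. The optimal alternative $a^*$ is assumed unique. A selection rule is *consistent* if, almost surely, $\hat a=a^*$ for all large $n$ whenever every $N_a\to\infty$. For stationary ergodic outputs ranked by their means, selecting the largest sample mean is consistent.

### 2.1 Optimal Allocation under Unknown Variances

For independent $\mathcal N(\mu_a,\sigma_a^2)$ outputs and Normal-Gamma priors, Du et al. (2025a) showed that the exponential rate of $PFS_n$ is $\min_{a\ne a^*}\mathscr R_a(p_a,p_{a^*})$, where

$$\mathscr R_a(p_a,p_{a^*})=\min_{x\in[\mu_a,\mu_{a^*}]}\{p_aI_a(x)+p_{a^*}I_{a^*}(x)\}\tag{1}$$

and $I_a(x)=\frac12\log(1+(x-\mu_a)^2/\sigma_a^2)$. Let $x_a^1$ and $x_a^2$ be the smallest and largest minimizers in (1). Their optimal allocation is unique, equalizes the $\mathscr R_a$, and satisfies

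$$\sum_{a\ne a^*}\frac{I_{a^*}(x_a^1)}{I_a(x_a^1)}\ge1\ge\sum_{a\ne a^*}\frac{I_{a^*}(x_a^2)}{I_a(x_a^2)}.\tag{2}$$

### 2.2 Autoregressive Beliefs

We omit the index $a$ here. Identify $b\in\mathbb R^q$ with the polynomial $b(\zeta)=\sum_{j=0}^qb_j\zeta^j$, where $b_0=1$. Let $\mathscr S_q$ be the open set of *stable* $b$, those with no zero in $|\zeta|\le1$. The autoregressive belief AR($q$) has parameter $(x,b,\lambda)\in\mathbb R\times\mathscr S_q\times(0,\infty)$, performance $x$, and likelihood

$$L_N=\Big(\frac\lambda{2\pi}\Big)^{N/2}\exp\Big(-\frac\lambda2\sum_{t=1}^Ne_t^2\Big),\qquad e_t=\sum_{j=0}^{\min(q,t-1)}b_j(Y_{t-j}-x).\tag{3}$$

This is the density of a Gaussian autoregression started at its mean $x$. For $q=0$, it is the model of Section 2.1.

Suppose the true outputs are stationary with mean $\mu$. Let $\Gamma_j$ be the covariance matrix of $j$ consecutive outputs, and suppose $\Gamma_{q+1}$ is nonsingular. Let $\alpha$ minimize $\operatorname{Var}(\sum_{j=0}^qb_jY_{t-j})$ over $b\in\mathbb R^q$, with minimum $\sigma^2$. Such a Yule–Walker minimizer is stable for every positive definite Toeplitz covariance matrix (Brockwell and Davis 1991, Section 8.1). Define

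$$\omega^2\triangleq\sigma^2/\alpha(1)^2,\qquad K_q\triangleq\mathbf 1^\top\Gamma_q^{-1}\mathbf 1,\qquad K_0\triangleq0.$$

Thus $\omega^2$ is the long-run variance of the best AR($q$) fit. With $d=b-\alpha$, the variance being minimized equals $\sigma^2+d^\top\Gamma_qd$. For $q\ge1$, the minimum of $d^\top\Gamma_qd$ subject to $\mathbf 1^\top d=s$ is $s^2/K_q$. Minimizing then over $s$ gives, for every real $\delta$,

$$\min_{b\in\mathbb R^q}\{d^\top\Gamma_qd+\delta^2b(1)^2\}=\frac{\sigma^2\delta^2}{\omega^2(1+K_q\delta^2)}.\tag{4}$$

The identity also holds for $q=0$.

## 3 CONVERGENCE RATE OF BAYESIAN PFS

We begin with a class of beliefs that includes both independent exponential families and (3).

**Assumption 1** (i) For each $a$, there is an integer $q\ge0$ such that the likelihood of $N>q$ outputs is proportional, as a function of $\theta$, to the likelihood of the first $q$ outputs times $\exp\{(N-q)\ell_a(\theta,\bar T_{a,N})\}$. Here $\bar T_{a,N}$ is a statistic of fixed finite dimension and $\ell_a(\theta,t)=\eta_a(\theta)^\top t-A_a(\theta)$.

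(ii) Almost surely, $\bar T_{a,N}$ converges to a constant $\tau_a$. The function $\ell_a(\theta,t)$ is bounded above over all $\theta\in\Theta_a$ and all $t$ in a ball around $\tau_a$.

To state the last part, let $\ell_a^*$ be the $\Pi_a$-essential supremum of $\ell_a(\cdot,\tau_a)$, and put $D_a(\theta)\triangleq\ell_a^*-\ell_a(\theta,\tau_a)$. For $a\ne a^*$, restrict the prior to $\{x_{a^*}\le x_a\}$, and let $\mathscr C_a\subset[0,\infty)^2$ be the closed support of the image of this measure under $(D_{a^*},D_a)$.

(iii) Each $\mathscr C_a$ is nonempty and excludes the origin.

Part (iii) says that the belief can identify $a^*$ as optimal. For $z,y\ge0$, define

$$\mathscr R_a(z,y)\triangleq\inf_{(u,v)\in\mathscr C_a}(yu+zv).\tag{5}$$

This function is concave, nondecreasing and positively homogeneous, and it is positive when $z,y>0$. It is also continuous. Indeed, an infimum of linear functions is upper semicontinuous. Lower semicontinuity follows from monotonicity and homogeneity, since a nonnegative sequence converging to $(z,y)$ eventually dominates $(1-\varepsilon)(z,y)$.

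The next lemma controls the posterior on the entire parameter space.

**Lemma 1** *Under Assumption 1(i)–(ii), almost surely, for every $\varepsilon\in(0,1)$ and all large $N$,*

$$e^{-(1+\varepsilon)ND_a-\varepsilon N}\le\frac{d\Pi_{a,N}}{d\Pi_{a,q}}\le e^{-(1-\varepsilon)ND_a+\varepsilon N}\qquad\Pi_a\text{-a.e.}$$

*Proof.* Omit $a$, and let $\rho$ be the radius of the ball. Maximizing $\ell(\theta,t)-\ell^*$ over the ball shows that $\rho\|\eta(\theta)\|\le C+D(\theta)$ for a constant $C$. Put $\varepsilon'=\varepsilon/5$. Since $\bar T_N\to\tau$, for all large $N$ and all $\theta$ with $D(\theta)\ge0$,

$$\big|(N-q)(\ell(\theta,\bar T_N)-\ell^*)+ND(\theta)\big|\le\varepsilon'N(1+D(\theta)).$$

The density in the lemma is $\exp\{(N-q)(\ell(\theta,\bar T_N)-\ell^*)\}$ divided by its $\Pi_{a,q}$-integral. That integral is at most $e^{\varepsilon'N}$. It is at least $\Pi_{a,q}(D\le\varepsilon')e^{-3\varepsilon'N}$, which exceeds $e^{-4\varepsilon'N}$ for large $N$. Both bounds follow. ∎

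We now bound the pairwise errors. On $\{x_{a^*}\le x_a\}$, the pair $(D_{a^*},D_a)$ belongs to $\mathscr C_a$ almost everywhere. Once $N_a$ and $N_{a^*}$ are large, Lemma 1 therefore gives

$$\mathbb P_n(x_{a^*}\le x_a)\le\exp\{-(1-\varepsilon)\mathscr R_a(N_a,N_{a^*})+\varepsilon n\}.\tag{6}$$

Conversely, fix $(u,v)\in\mathscr C_a$. The set $B=\{x_{a^*}\le x_a,\ D_{a^*}\le u+\varepsilon,\ D_a\le v+\varepsilon\}$ has positive prior mass. Hence, for all sample sizes,

$$\mathbb P_n(B)\ge c\exp\{-(1+\varepsilon)(N_{a^*}(u+\varepsilon)+N_a(v+\varepsilon))-\varepsilon n\},\tag{7}$$

where $c>0$ does not depend on the sample sizes. For a sample size too small for Lemma 1, we use that posterior itself as the reference measure, with density one. Only finitely many reference measures arise, and each pair of them gives $B$ positive mass.

Take any subsequence along which $(N_a/n)_a$ converges to some $\vec p$. Letting $\varepsilon\to0$ in (7) and optimizing over $(u,v)$ bounds the upper limit of $-n^{-1}\log\mathbb P_n(x_{a^*}\le x_a)$ by $\mathscr R_a(p_a,p_{a^*})$. Compactness of the simplex and continuity of $\mathscr R_a$ then yield

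$$-\log\mathbb P_n(x_{a^*}\le x_a)\le\mathscr R_a(N_a,N_{a^*})+o(n).$$

When $\hat a=a^*$, the PFS lies between the largest of the $k-1$ pairwise probabilities and their sum. When $\hat a=a\ne a^*$, consider $\{D_a\le\varepsilon,\ D_{a^*}\le\varepsilon\}$. This set has positive prior mass, and by Assumption 1(iii) it lies almost everywhere in $\{x_a<x_{a^*}\}$ for small $\varepsilon$. The argument for (7), with $u=v=0$, gives $-\log PFS_n=o(n)$ at such times. We have proved the following theorem.

**Theorem 1** *Under Assumption 1, almost surely, every policy and selection rule satisfy*

$$-\log PFS_n\le\min_{a\ne a^*}\mathscr R_a(N_a,N_{a^*})+o(n).$$

*Equality holds if every $N_a\to\infty$ and the selection rule is consistent.*

Theorem 1 shows that no adaptive policy can exceed the exponential rate

$$\mathscr R^*\triangleq\max_{\vec p}\min_{a\ne a^*}\mathscr R_a(p_a,p_{a^*})>0.\tag{8}$$

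## 4 ASYMPTOTIC OPTIMAL SAMPLE ALLOCATION UNDER A FIXED ORDER

### 4.1 Optimality Conditions

The functions $\mathscr R_a$ need not be differentiable. We solve (8) by reducing it to a strictly convex problem in one variable. Related one-dimensional reductions were used by Garivier and Kaufmann (2016) and Jourdan et al. (2023).

**Assumption 2** Each $\Theta_a$ is open in a Euclidean space, and $\Pi_a$ has full support. The functions $D_a$ and $m_a$ are continuously differentiable, $\nabla m_a$ never vanishes, and all $m_a$ have the same range. The function $D_a$ has exactly one stationary point $\theta_a^\circ$, with $D_a(\theta_a^\circ)=0$, and $m_{a^*}(\theta_{a^*}^\circ)>m_a(\theta_a^\circ)$ for $a\ne a^*$. For all $z,y>0$ and $a\ne a^*$, the following minimum is attained:

$$\min\{zD_a(\theta)+yD_{a^*}(\theta'):m_{a^*}(\theta')\le m_a(\theta)\}.\tag{9}$$

Since $\nabla m_a\ne0$, every feasible pair in (9) is a limit of strictly feasible pairs. Thus $\mathscr C_a$ is the closure of the image of the feasible set, and the value of (9) is $\mathscr R_a(z,y)$. This value is positive because it is attained and $(\theta_a^\circ,\theta_{a^*}^\circ)$ is infeasible. In particular, Assumption 2 implies Assumption 1(iii).

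**Lemma 2** *Under Assumptions 1 and 2, $\mathscr R_a(0,y)=\mathscr R_a(z,0)=0$, and $\mathscr R_a(z,y)$ is strictly increasing in $z$ for $y>0$. No pair $(\theta,\theta')$ solves (9) for two different ratios $z/y$.*

*Proof.* The common range makes $\theta_{a^*}^\circ$ part of a feasible pair, and likewise $\theta_a^\circ$. This proves the first claim. At a solution of (9), there is a multiplier $\nu\ge0$ with

$$z\nabla D_a(\theta)=\nu\nabla m_a(\theta),\qquad y\nabla D_{a^*}(\theta')=-\nu\nabla m_{a^*}(\theta').$$

If $\nu=0$, the solution would be the infeasible pair $(\theta_a^\circ,\theta_{a^*}^\circ)$. So all four gradients are nonzero, and their norms determine $z/y$. Moreover, $D_a(\theta)>0$, so evaluating the objective at the same pair shows that decreasing $z$ strictly decreases the minimum. ∎

For $z,y>0$, let $\mathscr M_a(z,y)$ be the nonempty compact set of minimizers in (5). Let $\mathscr W_a^1(z,y)$ and $\mathscr W_a^2(z,y)$ be the largest and smallest values of $u/v$ on this set. They depend only on $z/y$. Define

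$$h_a(y)\triangleq\inf\{z\ge0:\mathscr R_a(z,y)\ge1\}.$$

**Lemma 3** *Under Assumptions 1 and 2, the set where $h_a$ is finite is an open half-line in $(0,\infty)$. There, $h_a$ is positive, nonincreasing and strictly convex. Its left and right derivatives at $y$ are $-\mathscr W_a^1(h_a(y),y)$ and $-\mathscr W_a^2(h_a(y),y)$.*

*Proof.* Since $\mathscr R_a$ is concave and nondecreasing, $h_a$ is convex and nonincreasing. By homogeneity, it is finite for large $y$. Where it is finite, Lemma 2 shows that $y>0$ and that $h_a(y)>0$ is the unique root of $\mathscr R_a(\cdot,y)=1$. Also, $\mathscr R_a(h_a(y)+1,y')>1$ for $y'$ near $y$, so the domain is open.

For $(u,v)\in\mathscr M_a(h_a(y),y)$ and any $y'$ in the domain,

$$y'u+h_a(y')v\ge1=yu+h_a(y)v.\tag{10}$$

Taking $y'<y$ rules out $v=0$, so $-u/v$ is a subgradient of $h_a$ at $y$. Now let $y_j\to y$ from one side, and choose $(u_j,v_j)\in\mathscr M_a(h_a(y_j),y_j)$. These points are bounded because $y_ju_j+h_a(y_j)v_j=1$, and their limit points belong to $\mathscr M_a(h_a(y),y)$. The subgradients $-u_j/v_j$ converge to the corresponding one-sided derivative. Both extreme subgradients therefore have the form $-u/v$, which proves the derivative formulas.

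Finally, suppose $h_a$ is affine on an interval. Take $y$ in its interior, and let $(u,v)$ come from a solution of (9) at $(h_a(y),y)$. Then (10) is an equality throughout the interval, so this solution is optimal at every $(h_a(y'),y')$ there. The ratio $h_a(y')/y'$ is strictly decreasing, which contradicts Lemma 2. ∎

By homogeneity, $\vec p$ solves (8) exactly when $\vec p/\mathscr R^*$ minimizes $\sum_az_a$ subject to $\mathscr R_a(z_a,z_{a^*})\ge1$ for all $a\ne a^*$. Given $z_{a^*}=y$, the unique best choice is $z_a=h_a(y)$. It remains to minimize

$$\Psi(y)\triangleq y+\sum_{a\ne a^*}h_a(y).$$

A minimizer exists because (8) has a solution. By Lemma 3, it is unique and is characterized by $1-\sum_a\mathscr W_a^1\le0\le1-\sum_a\mathscr W_a^2$. Conversely, dividing any positive allocation with equal $\mathscr R_a$ by their common value produces a vector of the form $(y,(h_a(y))_a)$. Combining these observations with Theorem 1 and the continuity of $\mathscr R_a$ gives the next result.

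**Theorem 2** *Under Assumptions 1 and 2, problem (8) has a unique solution $\vec p^{\,*}$, and $\mathscr R^*=1/\min_y\Psi(y)$. The solution is the only positive allocation satisfying*

$$\mathscr R_a(p_a,p_{a^*})=\mathscr R_{a'}(p_{a'},p_{a^*}),\qquad a,a'\ne a^*,\tag{11a}$$

$$\sum_{a\ne a^*}\mathscr W_a^1(p_a,p_{a^*})\ge1\ge\sum_{a\ne a^*}\mathscr W_a^2(p_a,p_{a^*}).\tag{11b}$$

*Almost surely, a policy with consistent selection has $-n^{-1}\log PFS_n\to\mathscr R^*$ if and only if $N_a/n\to p_a^*$ for every $a$.*

To compare with Du et al. (2025b), consider independent outputs from a common regular minimal exponential family. Then $\tau_a$ is interior to the convex support of the sufficient statistic, where the convex conjugate of $A_a$ is finite and continuous. This gives Assumption 1(ii). Under a prior with full support, $D_a$ is the Kullback–Leibler divergence, which is strictly convex and has compact sublevel sets. Theorems 1 and 2 thus apply to every continuously differentiable performance $m$ with $\nabla m\ne0$.

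Du et al. (2025b) require the contours of $m$ to be affine: $\mathbf a(m(\theta))^\top\theta=\mathbf b(m(\theta))$ for smooth functions $\mathbf a\ne0$ and $\mathbf b$. Differentiating this identity at a point with $\nabla m=0$ would give $\mathbf a=0$. Their condition therefore implies ours.

### 4.2 Allocation under Unknown Autocovariances

We now verify both assumptions for the belief (3), with stationary ergodic outputs and nonsingular $\Gamma_{q+1}$.

Let $\bar T_N$ be the average of $W_tW_t^\top$ over $q<t\le N$, where $W_t=(1,Y_t,\ldots,Y_{t-q})^\top$. By the ergodic theorem, it converges to a positive definite matrix $\tau$. We have

$$\ell(\theta,t)=\tfrac12\log\lambda-\tfrac\lambda2\beta^\top t\beta,\qquad\beta=(-xb(1),1,b_1,\ldots,b_q)^\top.$$

Since $\|\beta\|\ge1$, this is at most $\frac12\log\lambda-c\lambda$ for some $c>0$ and all $t$ near $\tau$. Assumption 1(i)–(ii) follows. Moreover,

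$$D(x,b,\lambda)=\tfrac\lambda2\{\sigma^2+d^\top\Gamma_qd+(x-\mu)^2b(1)^2\}-\tfrac12\log(\lambda\sigma^2)-\tfrac12.$$

Stability gives $b(1)\ne0$, so the only stationary point is $(\mu,\alpha,\sigma^{-2})$.

For fixed $x$, the expression in braces is the quadratic form, in $(b_0,\ldots,b_q)$, of $\Gamma_{q+1}+(x-\mu)^2\mathbf 1\mathbf 1^\top$. This matrix is again positive definite and Toeplitz, so the unconstrained minimizer $b$ is stable. By (4), the minimum of $D_a$ over $(b,\lambda)$ is attained and equals

$$I_a(x)=\frac12\log\Big(1+\frac{(x-\mu_a)^2}{\omega_a^2\,[1+K_{a,q}(x-\mu_a)^2]}\Big).\tag{12}$$

This function increases strictly with $|x-\mu_a|$. If $x_{a^*}\le x_a$, replacing both values by the point of $[\mu_a,\mu_{a^*}]$ nearest to $x_a$ increases neither $I_a$ nor $I_{a^*}$. Every point of $\mathscr C_a$ therefore dominates a point of the compact curve $\{(I_{a^*}(x),I_a(x)):x\in[\mu_a,\mu_{a^*}]\}\subset\mathscr C_a$. Hence (9) is attained and reduces to (1), and Assumption 2 holds. Since $I_{a^*}/I_a$ decreases along the curve, (11b) reduces to (2).

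**Theorem 3** *Suppose each output sequence is stationary and ergodic, with finite variance and nonsingular $\Gamma_{q+1}$, and the largest mean is unique. Use the AR($q$) belief (3), with any priors that have full support and proper posteriors. Then Theorems 1 and 2 hold with $\mathscr R_a$ given by (1) and $I_a$ by (12). The optimal allocation is the unique positive allocation that equalizes the $\mathscr R_a$ and satisfies (2).*

For $q=0$, Theorem 3 recovers the results of Du et al. (2025a) and shows that they need neither normality nor independence. For $q\ge1$, there is a qualitative change: $I_a$ is bounded, so even an arbitrarily large gap gives only a bounded rate. For example, take independent outputs with unit variance and $|x-\mu_a|=5$. Then $I_a(x)$ is approximately $1.629$, $0.337$ and $0.047$ for $q=0$, $1$ and $10$.

The optimal rate can be attained without knowing the parameters. In epoch $j$, estimate $(\mu_a,\omega_a^2,K_{a,q})$ from the sample means and autocovariances, and solve (8) with these estimates to obtain $\hat p$. Use equal proportions if the estimates are undefined or the best is tied. Then take $1+\lfloor j\hat p_a\rfloor$ outputs from each alternative. Every $N_a$ diverges, so the estimates converge. Continuity and uniqueness give $\hat p\to\vec p^{\,*}$. Each epoch is a vanishing fraction of the budget already spent, so $N_a/n\to p_a^*$.

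## 5 ASYMPTOTIC OPTIMAL SAMPLE ALLOCATION UNDER AN UNKNOWN ORDER

In practice, the order is also unknown. We therefore keep the likelihood (3) and treat $q\in\{0,1,\ldots\}$ as a parameter.

**Assumption 3** (i) Each output sequence is a stationary Gaussian autoregression of some finite order, with a stable polynomial and positive innovation variance. The largest mean is unique.

(ii) Under each prior, $(x,\lambda)$ has a positive continuous density and is independent of $(q,b)$. The prior probability of $\{q\ge j\}$ is $O(e^{-cj})$ for some $c>0$.

(iii) For each $q$, the joint prior density $\pi_q(b)$ of $(q,b)$ is bounded above and away from zero on $\mathscr S_q$. There is a constant $\kappa\ge-1/2$, common to all alternatives, such that

$$\log\pi_q(b)\le-(\kappa+o(1))\,q\log q\qquad(q\to\infty)$$

uniformly on $\mathscr S_q$. For each fixed $M$, the same relation holds with equality uniformly on $\{b\in\mathscr S_q:\|b\|_1\le M\}$.

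Part (i) includes independent normal outputs. The following priors satisfy the conditions on $(q,b)$.

| Prior on the order | Prior on the coefficients | $\kappa$ |
|---|---|---|
| Geometric | Uniform on $\mathscr S_q$ | $-1/2$ |
| Geometric | I.i.d. standard normal, with $(q,b)$ then jointly conditioned on stability | $0$ |
| Poisson | Uniform on $\mathscr S_q$ | $1/2$ |

The uniform cases use the formula $\operatorname{vol}(\mathscr S_q)=\prod_{j=1}^q\int_{-1}^1(1-s)^{\lfloor j/2\rfloor}(1+s)^{\lfloor(j-1)/2\rfloor}ds$ (Jones 1987), whose $j$th factor is of order $j^{-1/2}$.

The next two lemmas concern one alternative, so we omit $a$. Write $X_t=Y_t-\mu$, extended to $t\in\mathbb Z$, and $\sum_{j=0}^{q_0}\alpha_jX_{t-j}=\xi_t$. The innovations $\xi_t$ are $\mathcal N(0,\sigma^2)$ and independent of the past. Padding $\alpha$ with a zero if necessary, we take $q_0\ge1$.

The autocovariances decay geometrically, and the spectral density is bounded above and away from zero. Hence the eigenvalues of all $\Gamma_j$ lie in one compact subset of $(0,\infty)$. For $q\ge q_0$, block inversion of $\Gamma_{q+1}$ gives $K_{q+1}-K_q=\alpha(1)^2/\sigma^2$, so

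$$\omega^2K_q=q+O(1).\tag{13}$$

Set $Q=\lfloor N^{2/3}\rfloor$. For a candidate $(x,b)$ of order $q\ge q_0$, define

$$d=b-\alpha,\qquad w=(\mu-x)b(1),\qquad H=w^2+d^\top\Gamma_qd.$$

Below, $c$ and $C$ are positive constants that may change between lines. They may depend on $\varepsilon$, on other fixed quantities and, in almost sure bounds, on the sample path. They do not depend on $N$, $q$ or the candidate.

**Lemma 4** *Under Assumption 3(i), almost surely, for every $\varepsilon\in(0,1)$ and all large $N$,*

$$\Big|\sum_{t=q+1}^N(e_t^2-\xi_t^2)-NH\Big|\le\varepsilon NH+C(q+\log N)$$

*simultaneously for all $q_0\le q\le Q$, $x\in\mathbb R$ and $b\in\mathbb R^q$.*

*Proof.* Put $V_t=(1,X_{t-1},\ldots,X_{t-q})^\top$, $\phi=(w,d)$, $G=\sum_{t=q+1}^NV_tV_t^\top$ and $U=\sum_{t=q+1}^N\xi_tV_t$. For $t>q$, we have $e_t=\xi_t+\phi^\top V_t$, so the sum in the lemma is $2\phi^\top U+\phi^\top G\phi$. Since $H\ge c\|\phi\|^2$,

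$$2|\phi^\top U|\le\tfrac\varepsilon2NH+C\|U\|^2/N.$$

It therefore suffices to prove that, almost surely and uniformly in $q_0\le q\le Q$,

$$\|G-N\operatorname{diag}(1,\Gamma_q)\|=o(N),\qquad\|U\|^2\le CN(q+\log N).\tag{14}$$

A polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr(|P|>s\|P\|_2)\le e^{-cs}$ for $s\ge2$ (Janson 1997, Theorem 6.7). For each $N$, we apply this to $O(N^2)$ polynomials, treating real and imaginary parts separately. By the Borel–Cantelli lemma, eventually each of them is at most $\log^2N$ times its $L^2$ norm in absolute value.

*The Toeplitz approximation.* As in Xiao and Wu (2012), we bound a sample autocovariance matrix through its Fourier symbol. Let $\hat c_j=\sum_{t=1}^{N-|j|}X_tX_{t+|j|}$ and $\hat C=(\hat c_{i-j})_{i,j\le q}$. The matrix $\hat C-\mathbb E\hat C$ is a principal submatrix of a symmetric circulant of order $2q$, whose eigenvalues are

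$$\sum_{|j|<q}(\hat c_j-\mathbb E\hat c_j)\cos(\pi lj/q),\qquad0\le l<2q.$$

Each is a centered quadratic form in $(X_1,\ldots,X_N)$ whose matrix has squared Frobenius norm at most $2qN$. Its variance is thus at most $4qN\|\Gamma_N\|^2$. Geometric decay of the autocovariances gives $\|\mathbb E\hat C-N\Gamma_q\|\le C$. Consequently,

$$\|\hat C-N\Gamma_q\|\le C\sqrt{qN}\log^2N=o(N).$$

*The boundary terms.* Let $\tilde X_t=X_t$ for $1\le t\le N$, and $\tilde X_t=0$ otherwise. Then $d^\top\hat Cd=\sum_{t\in\mathbb Z}(\sum_jd_j\tilde X_{t-j})^2$. The terms with $q<t\le N$ give the quadratic form of the lower right block of $G$. Those with $t\le q$ involve only $X_1,\ldots,X_q$. By Parseval's identity on the cyclic group of order $2q$, they total at most

$$\|d\|^2\max_{0\le l<2q}\Big|\sum_{t=1}^qX_te^{\mathrm i\pi lt/q}\Big|^2\le C\|d\|^2q\log^4N,$$

because each inner sum has second moment at most $Cq$. The terms with $t>N$ obey the same bound, using the last $q$ outputs.

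The corner entry of $G$ is $N-q$. The other entries of its first row are centered with variance at most $CN$, so together they have norm at most $C\sqrt{qN}\log^2N$. This proves the first part of (14). In particular, eventually $\|G\|\le C_1N$ for a deterministic $C_1$.

*The vector $U$.* For a fixed unit vector $\phi$ and $s>0$, successive conditioning shows that $\exp(s\phi^\top U-s^2\sigma^2\phi^\top G\phi/2)$ has mean one. Markov's inequality, optimized over $s$, gives

$$\Pr(\phi^\top U>y,\ \|G\|\le C_1N)\le\exp\{-y^2/(2\sigma^2C_1N)\}.$$

Take $y^2=2\sigma^2C_1N((q+1)\log5+3\log N)$. Apply a union bound over $q\le Q$ and over a $1/2$-net of the unit sphere with at most $5^{q+1}$ points. The total probability is at most $N^{-7/3}$. Thus eventually $\|U\|\le2y$ for all these $q$, which completes (14). ∎

Define $E(N)\triangleq\sqrt{(1+\kappa)N\log N}$, with $E(0)=0$. The following lemma shows that, to first order, all fixed errors in the mean have the same posterior cost.

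**Lemma 5** *Under Assumption 3, almost surely, for every $\delta>0$ and every nonempty bounded open interval $J$,*

$$\log\Pi_N(|x-\mu|\ge\delta)\le-(1+o(1))E(N),\qquad\log\Pi_N(x\in J)\ge-(1+o(1))E(N).$$

*Proof.* Fix $\varepsilon\in(0,1/20)$. Let $S=\sum_{t=1}^Ne_t^2$, $S^\circ=\sum_{t=1}^N\xi_t^2$ and $L_N^\circ=(2\pi\sigma^2)^{-N/2}e^{-S^\circ/(2\sigma^2)}$. Define $Z_N(B)=\int_BL_N/L_N^\circ\,d\Pi$, so that $\Pi_N(B)=Z_N(B)/Z_N(\Theta)$.

*Step 1: the normalizing constant and large orders.* We use a standard argument from posterior consistency (Barron et al. 1999). Let $f_N$ be the true density of the first $N$ outputs. Since each $L_N$ is a probability density, $\mathbb E\int_BL_N/f_N\,d\Pi=\Pi(B)$. For $N\ge q_0$, the ratio $f_N/L_N^\circ$ does not depend on $N$. Markov's inequality and the Borel–Cantelli lemma therefore give, eventually,

$$Z_N(\Theta)\le CN^2,\qquad Z_N(q>Q)\le CN^2e^{-cQ}.\tag{15}$$

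Next, restrict $x$ and $\|b\|_1$ to fixed bounded sets. Young's convolution inequality and the ergodic theorem give

$$\sum_{t\le q}e_t^2\le(1+\|b\|_1)^2\sum_{t\le q}(Y_t-x)^2\le Cq.$$

For $q_0\le q\le Q$, Lemma 4 then yields $S\le S^\circ+(1+\varepsilon)NH+C(q+\log N)$. If also $H\le1$ and $\lambda\in[\sigma^{-2},\sigma^{-2}+1/N]$, then $S\le CN$ and

$$\log(L_N/L_N^\circ)\ge-(1+\varepsilon)\frac{NH}{2\sigma^2}-C(q+\log N).\tag{16}$$

Apply this with $q=q_0$, $|x-\mu|\le1/N$ and $\|d\|\le1/N$. These parameters have prior mass at least $N^{-C}$, so $Z_N(\Theta)\ge N^{-C}$. Hence $\log Z_N(\Theta)=O(\log N)$, and it suffices to prove both claims for $Z_N$.

*Step 2: the upper bound.* Put $s=S^\circ/(N\sigma^2)$. Direct maximization gives

$$\sup_\lambda L_N/L_N^\circ=(S/S^\circ)^{-N/2}\exp\{\tfrac N2(s-1-\log s)\}.$$

The last factor is at most $N^C$ by the law of the iterated logarithm. Let $q_0\le q\le Q$. Since $\sum_{t\le q}\xi_t^2\le Cq$, Lemma 4 gives $S\ge S^\circ-C(q+\log N)+(1-\varepsilon)NH$. Using $S^\circ/N\to\sigma^2$, we obtain

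$$\sup_\lambda L_N/L_N^\circ\le e^{C(q+\log N)}\big(1+(1-2\varepsilon)H/\sigma^2\big)^{-N/2}.\tag{17}$$

Split the last power into factors with exponents $-(1-\varepsilon)N/2$ and $-\varepsilon N/2$. When $|x-\mu|\ge\delta$, equations (4) and (13) give $H/\sigma^2\ge1/(q+C)$. As $\log(1+t)\ge t/(1+t)$, the first factor is at most $\exp\{-(1-3\varepsilon)N/(2(q+C))\}$. The second is at most $(1+c\|d\|^2)^{-\varepsilon N/2}$, and

$$\int_{\mathbb R^q}(1+c\|d\|^2)^{-\varepsilon N/2}\,\mathrm dd=\Big(\frac\pi c\Big)^{q/2}\frac{\Gamma((\varepsilon N-q)/2)}{\Gamma(\varepsilon N/2)}\le\Big(\frac CN\Big)^{q/2},$$

where $\Gamma(\cdot)$ is the gamma function. By Assumption 3(iii), order $q$ contributes at most $N^Ce^{-F_q}$ to $Z_N(|x-\mu|\ge\delta)$, with

$$F_q=\frac{(1-3\varepsilon)N}{2(q+C)}+\frac q2\log N+(\kappa-\varepsilon)q\log q-Cq.$$

Because $\kappa\ge-1/2$ and $q\le N^{2/3}$, the last three terms total at least $\frac q8\log N$ for large $N$. Thus $F_q/E(N)\to\infty$ uniformly over $q\le\sqrt N/\log N$ and over $\sqrt N\log N\le q\le Q$. Between these ranges, $\log q=(\frac12+o(1))\log N$, and the arithmetic–geometric mean inequality gives

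$$F_q\ge(1-o(1))\sqrt{(1-3\varepsilon)(1+\kappa-\varepsilon)N\log N}.$$

Orders below $q_0$ contribute at most $e^{-cN}$, as follows by padding $b$ with zeros and applying (17) with $q=q_0$. Orders above $Q$ are negligible by (15). Summing over $q$ and letting $\varepsilon\to0$ proves the first claim.

*Step 3: the lower bound.* We construct a large set of stable polynomials that almost cancel a shift in the mean. Let $r=\lceil\sqrt{N/((1+\kappa)\log N)}\rceil$ and $q=r+q_0$. Consider

$$b(\zeta)=\alpha(\zeta)g(\zeta)+\sum_{j=1}^{q_0}v_j\zeta^{r+j},\qquad g(\zeta)=1-\frac1r\sum_{j=1}^r(1-u_j)\zeta^j,$$

where

$$|u_j|\le\varepsilon,\qquad\varepsilon\sqrt r\le\sum_{j=1}^ru_j\le2\varepsilon\sqrt r,\qquad|v_j|\le1/N.$$

On $|\zeta|\le1$, we have $|g(\zeta)|\ge g(1)\ge\varepsilon/\sqrt r$ and $|\alpha(\zeta)|\ge c$. Therefore $|b(\zeta)|\ge c\varepsilon/\sqrt r-q_0/N>0$ for large $N$, and $b$ is stable. Also, $\|b\|_1$ is bounded uniformly in $N$.

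The affine map $(u,v)\mapsto b$ is triangular with determinant $r^{-r}$. By the central limit theorem, the constraint on $\sum_ju_j$ retains at least a fixed positive fraction of the cube $[-\varepsilon,\varepsilon]^r$. Our polynomials thus occupy volume at least $c(2\varepsilon/r)^r(2/N)^{q_0}$. By Assumption 3(iii), their prior mass is at least $\exp\{-(1+\kappa+o(1))r\log r\}$.

It remains to bound $H$. We have

$$\sum_{j=1}^qd_jX_{t-j}=-\frac1r\sum_{j=1}^r(1-u_j)\xi_{t-j}+\sum_{j=1}^{q_0}v_jX_{t-r-j},$$

so $(d^\top\Gamma_qd)^{1/2}\le(1+\varepsilon)\sigma/\sqrt r+C/N$. In addition, $|b(1)|\le2\varepsilon|\alpha(1)|/\sqrt r+q_0/N$. For $x\in J$ and large $N$, it follows that $H\le(1+C_J\varepsilon)\sigma^2/r$, where $C_J$ does not depend on $\varepsilon$.

The values of $(x,\lambda)$ with $x\in J$ and $\lambda$ as in (16) have prior mass at least $c/N$. Integrating (16) gives

$$\log Z_N(x\in J)\ge-(1+\varepsilon)(1+C_J\varepsilon)\frac N{2r}-(1+\kappa+o(1))\,r\log r.$$

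Both $N/(2r)$ and $(1+\kappa)r\log r$ are asymptotic to $E(N)/2$. Letting $\varepsilon\to0$ proves the second claim. ∎

We now return to the $k$ alternatives. Let $N_{\min}=\min_aN_a$ and $\delta=\frac12\min_{a\ne a^*}(\mu_{a^*}-\mu_a)$. If $\hat a=a^*$, false selection requires $|x_a-\mu_a|\ge\delta$ for some $a$. When $N_{\min}\to\infty$, Lemma 5 and a union bound give

$$-\log PFS_n\ge(1-o(1))E(N_{\min}).\tag{18}$$

For the reverse inequality, fix $M>\max_a|\mu_a|$, and let $a$ be a least sampled alternative. If $\hat a\ne a$, the event $\{x_a\in(M,M+1),\ |x_{\hat a}|\le M\}$ implies false selection. If $\hat a=a$, so does $\{x_a\in(-M-1,-M),\ |x_{a'}|\le M\}$ for any $a'\ne a$.

Each probability $\Pi_{a',N}(|x|\le M)$ is positive and tends to one, so it is bounded away from zero over $N\ge0$. Posterior independence and Lemma 5 therefore yield, for every $\varepsilon>0$, every selection rule and all $n$,

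$$-\log PFS_n\le(1+\varepsilon)E(N_{\min})+C.\tag{19}$$

Since $N_{\min}\le n/k$, inequalities (18) and (19) prove the following theorem.

**Theorem 4** *Use the likelihood (3) with unknown order, and suppose Assumption 3 holds. Almost surely, every policy and selection rule satisfy*

$$\limsup_{n\to\infty}\frac{-\log PFS_n}{\sqrt{n\log n}}\le\sqrt{\frac{1+\kappa}k}.\tag{20}$$

*If $N_{\min}\to\infty$ and the selection rule is consistent, then*

$$-\log PFS_n=(1+o(1))\sqrt{(1+\kappa)N_{\min}\log N_{\min}}.$$

*With consistent selection, the ratio in (20) converges to its bound if and only if $N_a/n\to1/k$ for every $a$.*

Theorem 4 applies to the independent normal outputs of Section 2.1. For these same outputs, the allocation determined by (1)–(2) is optimal when independence is taken as known. Once the order is given a prior satisfying Assumption 3, that allocation achieves only the fraction $\sqrt{k\min_ap_a^*}$ of the optimal constant. The reason is visible in Step 3: a long autoregression can explain any fixed shift of a mean at the same leading cost, so a clearly inferior alternative is as hard to exclude as a close competitor.

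## 6 CONCLUSION

We have extended the rate and optimal allocation for R&S under unknown variances to dependent outputs, misspecified models and non-conjugate priors, under Assumptions 1 and 2. For autoregressive beliefs of fixed order, the optimal allocation depends on three numbers per alternative and can be learned from nondegenerate stationary ergodic outputs with finite variance. Under Assumption 3, uncertainty about the order changes the scale of $-\log PFS_n$ from $n$ to $\sqrt{n\log n}$ and makes equal allocation the unique asymptotic optimum.

These conclusions concern the Bayesian PFS, not the frequentist error probability. Theorem 4 is proved for Gaussian outputs of finite order and the likelihood (3); non-Gaussian and infinite-order outputs remain open. Our fixed-order policy uses forced exploration, and extending the algorithm of Du et al. (2025b), which avoids it, is another direction for further work.
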